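# Compressed sensing with corrupted observations: random gains remove the quadratic cost of gross corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Su showed that a $k$-sparse vector in $\mathbb R^n$ can be recovered from $m$ measurements with independent isotropic subgaussian rows when only a fraction $\alpha$ of them is uncorrupted, provided $m\gtrsim k\ln(n)/\alpha^2$. For Gaussian rows there is evidence that efficient algorithms cannot avoid the exponent 2. We show that it drops to 1 once each row is multiplied by a suitable random gain. The matrix still has independent isotropic subgaussian rows, and a fast iterative decoder succeeds as soon as
$$m\gtrsim k\ln(en/k)/\alpha .$$
The guarantee is uniform over signals and is stable under noise, inexact sparsity and additional adversarial errors. The number of measurements is optimal for such a guarantee, among all matrices and decoders. Our general theorem covers other gain laws as well: uniform gains give the exponent $4/3$ and Rayleigh fading gives $3/2$. A low-degree lower bound matches these exponents.

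## 1. Introduction

Stable recovery of $k$-sparse vectors in $\mathbb R^n$ takes of order $k\ln(en/k)$ linear measurements [14]. Suppose that we observe $b=Ax^*+f^*$, where $f^*\in\mathbb R^m$ is arbitrary, does not depend on $A$, and vanishes at only $q=\alpha m$ unknown positions. The usual decoder is
$$\min_{x,f}\ \|x\|_1+\lambda\|f\|_1\quad\text{s.t.}\quad Ax+f=b. \tag{1.1}$$
For independent isotropic subgaussian rows, Su [1, Theorem 2.2] gives exact recovery of a fixed pair $(x^*,f^*)$ by (1.1). Up to constants, with a confidence parameter $\varepsilon$, the condition is
$$q\gtrsim\sqrt{m\,k\ln(2n/\varepsilon)}. \tag{1.2}$$
The number of clean measurements must therefore grow with the number of corrupted ones. A decoder that was told the clean positions would need only $q\gtrsim k\ln(en/k)$. This paper reaches that condition in polynomial time, without this information and without leaving Su's class of matrices.

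### 1.1 Motivating applications

We study measurements $b_i=r_i\langle g_i,x^*\rangle+f_i^*$. The gain $r_i$ is random, known to the receiver, and independent of the corruption.

- **Sensor networks under interference.** Each sensor attenuates its reading by a random factor that it shares with the receiver. Interference is added afterwards.
- **Fading channels.** The channel supplies the gains, and the receiver knows the channel state.

### 1.2 Previous works

Early guarantees for (1.1) and its variants are due to Wright and Ma [2], Li [3], and Nguyen and Tran [4]. For Gaussian matrices, the bounds of Foygel and Mackey [5] give $m\gtrsim k\ln(en/k)/\alpha^2$. Chen and Liu [6] treat subgaussian rows and general structures, but their constants limit the corrupted fraction. If $f^*$ may depend on a Gaussian $A$, then $\ell_1$ regression tolerates a fraction of about $0.239$ [7].

In statistics, corruption independent of $A$ is called oblivious [8, 9]. For sparse signals, d'Orsi et al. [10] obtain error $O(\sigma\sqrt{k\ln n/(m\alpha^2)})$ at noise level $\sigma$, again when $m\gtrsim k\ln(n)/\alpha^2$. Diakonikolas, Gao, Kane, Lafferty and Pensia [11] prove a statistical query lower bound, quadratic in $1/\alpha$, for the noiseless problem with Gaussian rows.

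Compton and Schramm [12] find the lower threshold $q\gg n^{3/4}m^{1/4}$, up to logarithms, for dense heteroskedastic regression. There the corruption is restricted to centered Gaussian errors of unknown variances. In a different contamination model, [13] uses large covariates to improve statistical rates, with an inefficient estimator.

### 1.3 Our contribution

We give one decoder and one sufficient condition for general gain laws. The corruption is arbitrary throughout. The condition specializes as follows.

| Gains | Sufficient $m/(k\ln(en/k))$, up to constants |
|---|---|
| constant, as in [1] | $\alpha^{-2}$ |
| Rayleigh | $\alpha^{-3/2}$ |
| uniform on $(0,\sqrt3)$, or two suitable values | $\alpha^{-4/3}$ |
| $J$ suitable values | $\alpha^{-2^J/(2^J-1)}$ |
| the law of Theorem 2.2 | $\alpha^{-1}$, which is optimal |

To our knowledge, these are the first polynomial-time guarantees with exponent below 2 for independent subgaussian rows and arbitrary oblivious corruption.

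The better exponents need both random gains and a new decoder. We prove that (1.1) requires $q\gtrsim\sqrt{mk}$ for every matrix, and we give a low-degree obstruction for every gain law. With dependent rows one could instead repeat each direction about $1/\alpha$ times and look for coincidences. Independent rows do not offer this shortcut.

*Organization of paper.* Section 2 states the results. Section 3 describes the decoder and proves Theorem 2.1 from one key lemma. Section 4 works out examples and Section 5 concludes. Appendix A collects facts on subgaussian variables, Appendix B proves the lower bounds, and Appendix C proves the key lemma.

## 2. Main results

*Notations.* The matrix $G\in\mathbb R^{m\times n}$ has independent rows $g_i$ satisfying
$$\mathbb E\langle g_i,u\rangle^2=\|u\|_2^2,\qquad \mathbb E\exp\langle g_i,u\rangle\le\exp(c_g\|u\|_2^2)\qquad(u\in\mathbb R^n).$$
These are the assumptions of [1], and they imply $\mathbb Eg_i=0$. The gains $r_1,\dots,r_m$ are i.i.d. copies of a positive variable $r$, independent of $G$. The sensing matrix $A$ has rows $a_i=r_ig_i$. The decoder knows $G$ and the gains, and observes
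$$b=Ax^*+f^*+v.$$
The vector $f^*$ is fixed, whereas $x^*$ and $v$ may depend on $A$. We call $v$ *$(\sigma,p)$-bounded* if at most $p$ of its entries exceed $\sigma$ in modulus.

For integers $1\le k\le n$ and $0\le p\le m$, and for $0<\varepsilon<1$, put
$$D=k\ln\frac{en}{k}+p\sqrt{\ln\frac{em}{p}}+\ln\frac1\varepsilon,\qquad \mathrm{tail}_k(x)=\frac1{\sqrt k}\min_{\|z\|_0\le k}\|x-z\|_1 .$$
The middle term of $D$ is zero if $p=0$. The operator $H_l$ keeps the $l$ entries of largest modulus, or all entries if $l\ge n$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $c_g$.

### 2.1 Recovery with general gains

A *ladder* is a sequence $0<t_0<\dots<t_L$ with $t_{j+1}\ge2t_j$ for $j<L$ and with $\pi_j:=\mathbb P(t_j\le r<2t_j)>0$ for all $j$. With the convention $t_{L+1}=t_L$, let
$$\Gamma=\sum_{j=0}^L(j+1)^{11}\,\frac{t_0\,t_{j+1}}{\pi_j\,t_j^2},\qquad \rho_0=\frac1{t_0}\sum_{i=1}^m|b_i|\,\|g_i\|_2 .$$

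**Theorem 2.1.** *Fix a ladder and a vector $f^*$ with at least $q$ zero entries, where*
$$q\ge C\Big(\Gamma D+\frac{t_0}{t_L}\sqrt{\frac{mD}{\pi_L}}\Big). \tag{2.1.1}$$
*With probability at least $1-\varepsilon$, the following statements hold.*

*(a) For every $x^*\in\mathbb R^n$, every $\sigma\ge0$, every $(\sigma,p)$-bounded $v$ and every positive $\eta\ge\sigma/t_0+\mathrm{tail}_k(x^*)$, the decoder of Section 3 with tolerance $\eta$ returns $\hat x$ with*
$$\|\hat x-x^*\|_2\le C\eta. \tag{2.1.2}$$
*It uses $O(\ln(2+\rho_0/\eta))$ rounds of $O(mn+m\ln m)$ arithmetic operations each.*

*(b) Suppose that $x^*$ is $k$-sparse and $v=0$. If $C\eta$ is smaller than every nonzero $|x_l^*|$ and every nonzero $|f_i^*|/(2\max_l\|a_l\|_2)$, then one Gaussian elimination recovers $x^*$ and $f^*$ exactly.*

The decoder does not need to know $q$ or $p$.

#### Contribution and relevant previous works

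Take $r\equiv1$, so that $L=0$ and $t_0=\Gamma=1$. Then (2.1.1) reads $q\gtrsim\sqrt{mD}$. For $p=0$ this is (1.2) with $k\ln(2n/\varepsilon)$ reduced to $k\ln(en/k)+\ln(1/\varepsilon)$, and it now holds for all signals at once.

If we also take $f^*=0$, $q=m$, $p=\lfloor cm\rfloor$ and $\varepsilon=e^{-cm}$, we obtain for our decoder the type of guarantee in [1, Theorem 2.1]. Indeed, noise of Euclidean norm $\epsilon$ has at most $cm/2$ entries above $\epsilon\sqrt{2/(cm)}$.

These special cases are close to known results. The new feature is the factor $t_0/t_L$, which can be made as small as we like while $\Gamma$ stays bounded.

### 2.2 Recovery from the optimal number of clean measurements

For $R\ge1$ let $L=\lceil\log_4R\rceil$. Let $r$ take the value $t_j=4^jt_0$ with probability $2^{-j-2}$ for $j<L$, and the value $t_L=4^Lt_0$ with the remaining probability. Choose $t_0$ so that $\mathbb Er^2=1$.

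**Theorem 2.2.** *With these gains, the rows of $A$ are independent, isotropic and subgaussian with parameter $2c_g$. If*
$$q\ge C\big(D+\sqrt{mD}/R\big), \tag{2.2.1}$$
*then the conclusions of Theorem 2.1 hold for every positive $\eta\ge4R\sigma+\mathrm{tail}_k(x^*)$. In particular, $q\ge2CD$ suffices for each of the following choices:*

*(a) $R=\sqrt m$, which depends on $m$ alone;*

*(b) $R=\max\{1,2C\sqrt{mD}/q\}$, which gives error $O\big(\sigma\max\{1,\sqrt{mD}/q\}+\mathrm{tail}_k(x^*)\big)$.*

Proof: Since $\pi_L\ge1/2$ and $\mathbb Er^2=1$, we have $1\le t_L\le\sqrt2$. The first assertion follows by conditioning on $r_i$. Moreover $t_0/t_L\le1/R$, $1/t_0\le4R$, and $\Gamma\le16\sum_{j\ge0}(j+1)^{11}2^{-j}$, which is an absolute constant. Now apply Theorem 2.1. ∎

#### Contribution and connections to existing works

For $p=0$ and fixed $\varepsilon$, the condition is $m\gtrsim k\ln(en/k)/\alpha$. This saves a factor $1/\alpha$ over [1, 5, 10]. The error in (b) has the same form as the rate of [10], but it is attained in the range $D/\alpha\lesssim m\lesssim D/\alpha^2$, which [10] does not cover. There is no conflict with [11], where the rows are exactly Gaussian.

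### 2.3 Lower bounds

**Theorem 2.3.** *Let $1\le q\le m$. In (a) and (b), the random matrix $A$ need not have the form above, and the decoder is arbitrary.*

*(a) Suppose that for each $f^*$ with at least $q$ zeros, with probability at least $2/3$, the decoder achieves $\|\hat x-x^*\|_2\le B\eta$ for $v=0$, all $x^*$ and all positive $\eta\ge\mathrm{tail}_k(x^*)$. If $k\ge k_0(B)$, then $q\ge c(B)\,k\ln(en/k)$.*

*(b) Suppose that the rows are isotropic, $3\le q\le m/4$, and $k$ exceeds an absolute constant. There are a $k$-sparse $x^*$, an $f^*$ with at least $q$ zeros and a $v$ with $\|v\|_\infty\le\sigma$ such that, with probability at least $1/2$,*
$$\|\hat x-x^*\|_2\ge c\,\sigma\sqrt{mk\ln(en/k)}\,/q .$$
*Here $c$ is absolute.*

*(c) Fix any matrix $A$, any $\lambda>0$ and any $x^*$ with exactly $k$ nonzero entries. Let $f^*$ have $q$ uniformly placed zeros and independent random signs elsewhere. Then $(x^*,f^*)$ is the unique solution of (1.1) with probability at most $(10q/\sqrt{mk}+32/k)^{1/2}$.*

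When $D\asymp k\ln(en/k)$, part (a) shows that the measurement count of Theorem 2.2 is optimal. Part (b) shows that the noise term in Theorem 2.2(b) is optimal for $q\le\min\{m/4,\sqrt{mD}\}$. Its proof follows the Gaussian noise argument in [10].

For the last result, let $G$ be standard Gaussian, let $\mathbb Er^2=1$, and put
$$m_{\rm eff}=\inf_{t>0}\Big\{q\,\mathbb P(r<t)+\frac{q^2}{mt^2}\Big\}.$$
Given a law $\nu$ on $\mathbb R$, we define two distributions for the data. Under $\mathbb P_1$, the signal is uniform among $k$-sparse vectors with nonzero entries $\pm k^{-1/2}$, the $f_i^*$ are i.i.d. with law $\nu$, and $v=0$. Under $\mathbb P_0$, the gains and $b$ are generated in the same way, and $G$ is then replaced by an independent copy.

**Theorem 2.4.** *Let $k\le\sqrt n$, $k<q\le m$ and $d\ge1$. Suppose that*
$$\gamma:=C\,d^2\ln^4(em)\,(1+m_{\rm eff})/k\le1/2,$$
*where $C$ is a large absolute constant. Then there is a law $\nu$ with $\nu\{0\}=2q/m$ such that*
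$$(\mathbb E_1\Phi-\mathbb E_0\Phi)^2\le8\gamma\,\mathrm{Var}_0\,\Phi$$
*for every $\Phi\in L^2(\mathbb P_0)$ that is a polynomial of degree at most $d$ in $G$, with coefficients depending arbitrarily on the gains and $b$.*

An exact decoder would distinguish the two distributions. Under $\mathbb P_1$, the signal satisfies at least $q>k$ equations with probability at least $1-e^{-q/4}$. Under $\mathbb P_0$, almost surely no nonzero $k$-sparse vector satisfies $k+1$ equations. Theorem 2.4 is thus evidence of hardness in the usual low-degree sense [18]. It is not a lower bound against all polynomial-time algorithms. The testing problem is modeled on that of [11].

## 3. Proof of theorem 2.1

*Notations.* Let $I_j=\{i:t_j\le r_i<2t_j\}$. For a constant $0<\delta\le1/4$, fixed below, put
$$\delta_j=\delta/(j+1)^2,\qquad C_1=\delta^{-4}\max_{j\ge0}(j+1)^82^{-j}.$$
We use the smoothed sign function
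$$\chi_s(y)=\tfrac12\operatorname{sgn}(y)\big[1-(1-|y|/s)_+^2\big],\qquad \chi_s'(y)=s^{-1}(1-|y|/s)_+,\qquad\chi_\infty=0 .$$
Its derivative lies in $[0,1/s]$ and is $s^{-2}$-Lipschitz. For $s\le s'\le\infty$ and $i\in I_j$,
$$|\chi_s(y)-\chi_{s'}(y)|\le\min\{1/2,\ |y|/s\},\qquad \frac1{\pi_jr_i}\le\frac{\Gamma}{t_0}. \tag{3.1}$$

*The decoder.*

0. "Initialization": set $x=0$ and $\rho=\max\{\rho_0,C_1\eta\}$.

1. "Choosing a window": set $y=b-Ax$ and $s_j=\rho t_j/\delta_j^4$. Let $s_*$ maximize
$$\hat F(s)=\frac1{\pi_0}\sum_{i\in I_0}\chi_s'(y_i)$$
over $s=2^as_0$, where $a$ is an integer with $1\le2^a\le4m$.

2. "Assembling the score": set $w_j=\max\{s_j,s_*\}$ for $j\le L$ and $w_{L+1}=\infty$. Compute
$$V=\sum_{j=0}^L\sum_{i\in I_j}\frac{\chi_{w_j}(y_i)-\chi_{w_{j+1}}(y_i)}{\pi_jr_i}\,g_i .$$

3. "Updating": replace $x$ by $x^+=H_{2k}(x+V/\hat F(s_*))$ and $\rho$ by $\rho/2$. Return to step 1 if $\rho\ge C_1\eta$. Otherwise output $\hat x=x$.

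Two comments may help.

- If one smoothed sign is used on all rows, the $q$ clean rows supply the signal and all $m$ rows supply noise. This leads to (1.2). Step 2 splits the sign into pieces and estimates each piece from rows of matching gain. Only the last piece sees all $m$ rows, and it is divided by the largest gain. The pieces are not monotone, but their mean slopes telescope to the slope of the monotone function $\chi_{s_*}$.
- The splitting is in the spirit of multilevel Monte Carlo [16], and the pieces before the last are redescending scores [17]. Step 3 is iterative hard thresholding [15]. Shrinking residual windows were used for oblivious corruption in [8, 9].

For the analysis, let $\bar x=H_{2k}(x^*)$. Split $x^*$ into consecutive blocks of $k$ entries in decreasing order of modulus. The $\ell_2$ norm of a block is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. Hence
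$$x^*-\bar x\ \text{ is a sum of $k$-sparse vectors whose norms add up to at most }\eta. \tag{3.2}$$
For a given $\rho$, define
$$N(s)=\#\{i:|f_i^*|\le s\},\qquad Q=\max_{s\ge s_0}\frac{N(s)}s\ \ge\ \frac q{s_0},\qquad F(s)=\sum_{i=1}^m\chi_s'(f_i^*).$$

**Lemma 3.1.** *There is $C_*\ge1$, depending only on $c_g$, with the following property. Suppose that (2.1.1) holds with constant $\delta^{-10}$. Then, with probability at least $1-\varepsilon$,*
$$|\hat F(s)-F(s)|\le C_*\delta Q\qquad(s\ge s_0), \tag{3.3a}$$
$$|\langle V-F(s_*)(x^*-x),u'\rangle|\le C_*\delta\rho Q, \tag{3.3b}$$
$$\pi_0^{-1}\sum_{i\in I_0,\ f_i^*=0}\langle g_i,u'\rangle^2\ge(1-C_*\delta)q. \tag{3.3c}$$
*These hold simultaneously for all $x^*,v,\eta$ as in Theorem 2.1(a), all $2k$-sparse $x$, all $\rho\ge\max\{\|x-\bar x\|_2,C_1\eta\}$, and all $4k$-sparse unit vectors $u'$.*

The proof is in Appendix C. We now fix $\delta=1/(124C_*)$ and work on this event.

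**Lemma 3.2.** *For $x$ and $\rho$ as in Lemma 3.1, $\hat F(s_*)\ge Q/10$ and $\|x^+-\bar x\|_2\le\rho/2$.*

Proof: Let $s^\circ$ attain the maximum defining $Q$. Then $s^\circ\le m/Q\le ms_0$, so the grid in step 1 contains some $s\in[2s^\circ,4s^\circ)$. For this $s$ we have $F(s)\ge N(s^\circ)/(2s)\ge Q/8$. The first claim follows from (3.3a).

Let $z=x+V/\hat F(s_*)$. We have $\|x^*-\bar x\|_2\le\eta\le\delta\rho$ and $\|x^*-x\|_2\le2\rho$. By (3.3a) and (3.3b), every $4k$-sparse unit vector $u'$ satisfies
$$|\langle z-\bar x,u'\rangle|\le30C_*\delta\rho+\delta\rho\le\rho/4 .$$
Let $S$ be the union of the supports of $x^+$ and $\bar x$. Since $x^+$ is a best $2k$-term approximation of $z_S$, we get $\|x^+-\bar x\|_2\le2\|z_S-\bar x\|_2\le\rho/2$. ∎

**Proof of Theorem 2.1.** We first check the initialization. Suppose that $\|\bar x\|_2\ge C_1\eta$, and consider a round with $x=0$ and $\rho=\|\bar x\|_2$. Lemma 3.2 and (3.1) give
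$$\frac{\|\bar x\|_2}2\le\|x^+\|_2\le\frac{\|V\|_2}{\hat F(s_*)}\le\frac{10s_0}{q}\cdot\frac{\Gamma\rho_0}{s_0}\le\frac{\rho_0}2 .$$
So in all cases $\|\bar x\|_2\le\max\{\rho_0,C_1\eta\}$.

By Lemma 3.2, the inequality $\|x-\bar x\|_2\le\rho$ is preserved in every round. At termination $\rho<C_1\eta$, and therefore $\|\hat x-x^*\|_2\le(C_1+1)\eta$. The operation count is immediate from steps 1–3. This proves (a).

In (b), the support $S$ of $\hat x$ contains that of $x^*$. Also, every clean residual of $\hat x$ is smaller in modulus than every corrupted one. By (3.3c), the clean rows restricted to $S$ have full column rank. Order the rows by the modulus of the residual and take the shortest initial segment that has full column rank on $S$. All its rows are clean, so the unique solution of these equations supported on $S$ is $x^*$. Finally $f^*=b-Ax^*$. ∎

## 4. Examples

This section derives the remaining rows of the table. We report no simulations and have not optimized the constants. Throughout, $m\ge D$ and $\mathbb Er^2=1$. Comparisons with Theorem 2.4 assume Gaussian $G$, $D\asymp k\ln(en/k)$, and the range of $k$ and $q$ allowed there.

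### 4.1 Finitely many gains

Let $J\ge2$, $L=J-1$ and $T=2(m/D)^{2^{-J}}$. Let $r$ be uniform on the values $t_j=t_0T^{2^j-1}$, $0\le j\le L$. Then $t_0t_{j+1}/t_j^2=T$ for $j<L$, so $\Gamma\le C_JT$. Also $(t_0/t_L)\sqrt{mD}\le TD$. Thus (2.1.1) follows from $q\ge C_JTD$, that is, from
$$m\ge C_J\,D\,\alpha^{-2^J/(2^J-1)} .$$
One random bit per measurement already lowers the exponent from $2$ to $4/3$.

Taking $t=t_0$ gives $m_{\rm eff}\le C_Jq^2/(T^2D)$. For these gains, Theorem 2.4 therefore matches the threshold $q\asymp TD$ up to logarithms, at polylogarithmic degree.

### 4.2 Fading

Suppose that $r$ has a density comparable to $t^{\beta-1}$ on an interval $(0,t^*]$, where $\beta>0$. Constants may now depend on the law of $r$.

Use the ladder $t_j=2^{j-L-1}t^*$. Then $\pi_j\asymp t_j^\beta$ and $\Gamma\le Ct_0^{-\beta}$, so it suffices that $q\ge C(Dt_0^{-\beta}+t_0\sqrt{mD})$. Choose $L$ so that $t_0\asymp(D/m)^{1/(2\beta+2)}$. The condition becomes
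$$m\ge C\,D\,\alpha^{-(2\beta+2)/(\beta+2)} .$$
Conversely, taking $t\asymp\alpha^{1/(\beta+2)}$ gives $m_{\rm eff}\le Cm\,\alpha^{(2\beta+2)/(\beta+2)}$, so Theorem 2.4 matches this exponent.

Uniform gains have $\beta=1$ and Rayleigh gains have $\beta=2$. Bounded gains with small $\beta$ give a subgaussian row law, independent of $m$, whose exponent is as close to 1 as desired.

## 5. Conclusions and future work

The quadratic cost in (1.2) is not forced by independence, isotropy or subgaussian tails. After the rows are multiplied by suitable random gains, of order $k\ln(en/k)$ clean measurements suffice, however many corrupted ones accompany them.

Our decoder uses the exact gains and a tolerance $\eta$. It would be useful to know whether approximate gains suffice and whether $\eta$ can be chosen from the data. Theorems 2.1 and 2.4 match on the examples above, but we do not know the threshold for every gain law.

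## Appendix A—Subgaussian variables

Let $U$ be the convex hull of the $4k$-sparse vectors of norm at most 2. Take a $1/2$-net of the unit sphere in each coordinate subspace of dimension $\min\{4k,n\}$, and multiply it by 4. This gives a set $\mathcal N$ of vectors of norm 4 with
$$U\subseteq\operatorname{conv}\mathcal N,\qquad\ln|\mathcal N|\le Ck\ln(en/k). \tag{A.1}$$
For vectors $u,u'$, write
$$X_i=\langle g_i,u\rangle,\qquad X_i'=\langle g_i,u'\rangle,\qquad Z_i=1+|X_i|+|X_i'| .$$
The subgaussian assumption gives $\lambda_0=\lambda_0(c_g)>0$ such that
$$\mathbb E\exp(8\lambda_0Z_i^2)\le2\qquad(u,u'\in\mathcal N). \tag{A.2}$$
A *weight* is a sequence $1\ge\omega_1\ge\dots\ge\omega_m\ge0$. We write $|\omega|=\sum_i\omega_i$.

**Lemma A.1.** *Let $(\xi_i,W_i)$ be independent pairs, with $\xi_i$ Bernoulli of mean $\pi$. Suppose that $\mathbb E[W_i\mid\xi_i=1]=\mu_i$ and $\mathbb E[e^{|W_i|/B}\mid\xi_i=1]\le2$, where $B\ge1$. Let $0<\theta\le1$ and $h>0$. With probability at least $1-2e^{-h}$, every weight satisfies*
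$$\Big|\sum_i\omega_i\big(\xi_iW_i/\pi-\mu_i\big)\Big|\le\theta|\omega|+\frac{4B^2h}{\theta\pi}.$$

Proof: The conditional moments satisfy $\mathbb E[|W_i|^a\mid\xi_i=1]\le2B^aa!$. Hence, for $|\lambda|\le1/(2B)$,
$$\mathbb Ee^{\lambda\xi_iW_i}\le\exp\big(\pi\lambda\mu_i+4\pi B^2\lambda^2\big).$$
Apply Ville's maximal inequality to the resulting nonnegative supermartingales, with $\lambda=\pm\theta/(4B^2)$. This proves the claim simultaneously for all weights of the form $(1,\dots,1,0,\dots,0)$. Every weight is a convex combination of these and the zero sequence. ∎

## Appendix B—Proofs of theorems 2.3 and 2.4

In B.1 and B.2, the decoder's random choices and any side information about the matrix are regarded as part of $A$.

### B.1 Proof of theorem 2.3(a)

We may assume $q<n$, since $k\ln(en/k)\le n$. Let $f$ vanish on the first $q$ coordinates and have independent $N(0,w^2)$ entries elsewhere. Choose $w$ so large that $\|A\|_{2\to2}\le w/10$ with probability greater than $5/6$.

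Call $f$ *good* for $A$ if the assumed guarantee holds for this pair. With probability at least $1/6$ over $A$, the vector $f$ is good with conditional probability at least $3/5$. Fix such an $A$ with $\|A\|_{2\to2}\le w/10$.

By the Garnaev–Gluskin theorem [14, Chapter 10], every subspace of codimension at most $q<n$ contains a vector $z$ with
$$\|z\|_1=1,\qquad\|z\|_2^2\ge c\min\{1,\ln(en/q)/q\}.$$
Take such a $z$ in the kernel of the first $q$ rows. The laws of $f$ and $f+Az$ are within $1/20$ in total variation, so for some $f$ both vectors are good.

The observation $Az+f$ then arises both from the signal $z$ and from the signal $0$. With $\eta=k^{-1/2}$, the guarantee forces $\|z\|_2\le2B/\sqrt k$. For large $k$ this gives $q\ge c(B)k\ln(en/q)$. If $q\le k\ln(en/k)$, then $\ln(en/q)\ge\frac12\ln(en/k)$, and the claim follows. Otherwise there is nothing to prove. ∎

### B.2 Proof of theorem 2.3(b)

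Let the total error have independent $N(0,w^2)$ entries, where $w=\sigma m/(5q)$. Each entry lies in $[-\sigma,\sigma]$ with probability at least $3q/m$. By Chebyshev's inequality, at least $q$ entries do so with probability at least $3/4$. In that case the error has the required form $f^*+v$.

By the standard sparse packing bound (see [20]), there are $\exp(c_0k\ln(en/k))$ unit $k$-sparse vectors at mutual distance at least $1/2$. Choose $x^*$ uniformly from this set, scaled by $a$, where
$$a^2=c_0w^2k\ln(en/k)/(4m).$$
By isotropy, the mutual information between $x^*$ and $(A,b)$ is at most $ma^2/(2w^2)$. For large $k$, Fano's inequality gives $\|\hat x-x^*\|_2\ge a/4$ with probability at least $3/4$. Both events occur with probability at least $1/2$, and averaging yields a fixed triple $(x^*,f^*,v)$. ∎

### B.3 Proof of theorem 2.3(c)

Let $S$ be the support of $x^*$. If the columns of $A$ indexed by $S$ are dependent, then $x^*$ is never the unique solution. Otherwise $k\le m$. Let $\Pi$ be the orthogonal projection onto the span of these columns.

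Let $T$ be the zero set of $f^*$ and let $\tau=\operatorname{sgn}f^*$. Optimality implies
$$\lambda^{-1}\langle\operatorname{sgn}x^*,h\rangle-\langle\tau,Ah\rangle+\|(Ah)_T\|_1\ge0$$
for all $h$ supported on $S$. Given $T$, draw an independent copy $\tau'$ and put $\zeta=(\tau-\tau')/2$. Suppose that recovery succeeds for both copies. Choose $h$ with $Ah=\Pi\zeta$, and add the inequalities for $(\tau,h)$ and $(\tau',-h)$. This gives
$$\|\Pi\zeta\|_2^2\le\|(\Pi\zeta)_T\|_1. \tag{B.1}$$

Put $a=q/\sqrt{mk}$. The right side of (B.1) has mean at most $(q/m)\sum_i\sqrt{\Pi_{ii}}\le ak$. It is therefore at least $k/8$ with probability at most $8a$.

Next, $\sum_{i\in T}\Pi_{ii}>k/2$ has probability at most $2q/m\le2a$. For any other $T$, the left side of (B.1) has conditional mean at least $k/4$ and conditional variance at most $\|\Pi\|_F^2/2=k/2$. It is then below $k/8$ with probability at most $32/k$.

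So both copies succeed with probability at most $10a+32/k$. By Jensen's inequality, this bounds the square of the success probability. ∎

### B.4 Proof of theorem 2.4

*The corruption law.* Choose $t$ with $q\mathbb P(r<t)+q^2/(mt^2)\le2m_{\rm eff}$, and set
$$\alpha_0=\frac{2q}m,\qquad M=\lceil\log_2m\rceil+1,\qquad\Delta=\frac t{\sqrt{d+1}},\qquad w=\frac{\Delta}{5\alpha_0M^2}.$$
Since $\mathbb P(r<2)\ge3/4$, we have $m_{\rm eff}\ge q^2/(4m)$. Hence $\alpha_0\le8m_{\rm eff}/k$, and the hypothesis ensures $w\ge\Delta$.

With $P_a$ the Legendre polynomials, define
$$\kappa(y)=\frac{\mathbf 1\{|y|\le\Delta\}}{\Delta}\sum_{a<M}\frac{2a+1}2P_a(0)P_a(y/\Delta).$$
Then $\|\kappa\|_\infty\le M^2/(2\Delta)$ and $\|\kappa\|_1\le M^2$. Let $\mu$ be the unit mass at zero minus $\kappa(y)\,dy$. It annihilates all polynomials of degree less than $M$.

Let $\phi_w$ denote the $N(0,w^2)$ density, and put $\nu=\phi_w+\alpha_0\mu$. On $[-\Delta,\Delta]$ we have $\phi_w\ge1/(5w)\ge2\alpha_0|\kappa|$. Thus $\nu$ is a probability law with
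$$\nu\{0\}=\alpha_0,\qquad\nu\ge\phi_w/2,\qquad\nu\ge\alpha_0|\mu| .$$

*One measurement.* Let $h_\ell=\mathrm{He}_\ell/\sqrt{\ell!}$ be the normalized Hermite polynomials. For independent $X\sim N(0,1)$ and $f\sim\nu$, put
$$\Lambda_\ell=\mathbb E\big(\mathbb E[h_\ell(X)\mid r,\ rX+f]\big)^2 .$$
Fix $r$ and $1\le\ell\le d$, and let $\psi(y)=h_\ell(y/r)\phi_r(y)$. The conditional value of $\Lambda_\ell$ is
$$\int\frac{(\nu*\psi)^2}{\nu*\phi_r}\le4\int\frac{(\phi_w*\psi)^2}{\phi_w*\phi_r}+2\alpha_0\int\frac{(\mu*\psi)^2}{|\mu|*\phi_r}.$$
By Mehler's formula, the first integral on the right equals $(r^2/(r^2+w^2))^\ell\le r^2/w^2$. By Cauchy–Schwarz, the second is at most $|\mu|(\mathbb R)\le2M^2$.

When $r\ge t$ we can do better. Use $|\mu|*\phi_r\ge\phi_r$ and the expansion
$$\mathrm{He}_\ell(y-z)\phi_1(y-z)=\sum_{a\ge0}\frac{z^a}{a!}\mathrm{He}_{\ell+a}(y)\phi_1(y).$$
Orthogonality and $\binom{\ell+a}a\le(d+1)^a$ bound the second integral by
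$$M^4\sum_{a\ge M}\binom{\ell+a}{a}\frac{(\Delta/r)^{2a}}{a!}\le M^4\sum_{a\ge M}\frac1{a!}\le\frac{2M^4}m .$$
Averaging over $r$ gives
$$1+m\Lambda_\ell\le B:=C'dM^4(1+m_{\rm eff})\qquad(1\le\ell\le d).$$
For a large enough constant in the theorem, $Bd/k\le\gamma$.

*All measurements.* The rest is the standard Hermite computation [18, 19]. Under $\mathbb P_1$, the signal is independent of the pair (gains, $b$). Expand $\Phi$ in Hermite polynomials of $G$ and apply Cauchy–Schwarz. With two independent signals $x,x'$, this gives
$$(\mathbb E_1\Phi-\mathbb E_0\Phi)^2\le\mathrm{Var}_0\Phi\cdot\mathbb E\sum_{1\le\ell_1+\dots+\ell_m\le d}\ \prod_i\Lambda_{\ell_i}\langle x,x'\rangle^{\ell_i}\le\mathrm{Var}_0\Phi\sum_{a=1}^dB^a\,\mathbb E|\langle x,x'\rangle|^a .$$
Here $\Lambda_0=1$, and we used that $\binom mj\binom{a-1}{j-1}$ sequences of total degree $a$ have exactly $j$ nonzero terms.

The variable $k\langle x,x'\rangle$ is a sum of random signs indexed by the intersection of the two supports. A given $j$-set lies in a random support with probability at most $(k/n)^j$. Therefore
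$$\mathbb Ee^{\pm k\langle x,x'\rangle}\le\big(1+(\cosh1-1)k/n\big)^k\le2 .$$
It follows that $\mathbb E|\langle x,x'\rangle|^a\le4\,a!/k^a$. The last sum is then at most $4\sum_{a\ge1}\gamma^a\le8\gamma$. ∎

## Appendix C—Supporting lemmas of theorem 2.1

In this appendix the constants $C$ do not depend on $\delta$. Since $f^*$ is fixed, we may relabel the rows so that $|f_1^*|\le\dots\le|f_m^*|$. Put
$$\xi_{ij}=\mathbf 1\{i\in I_j\},\qquad D_j=(j+1)D,\qquad\theta_j=\delta_j\delta_{j+1}^4\,t_j/t_{j+1}\quad(j<L).$$

### C.1 The good event

**Lemma C.1.** *With probability at least $1-\varepsilon$, the following hold for all $0\le j\le L$, all $u,u'\in U$, all weights $\omega$, all $P>0$ and all sets $S$ of at most $p$ rows:*
$$\Big|\sum_i\omega_i\big(\xi_{ij}/\pi_j-1\big)\Big|\le\delta_j|\omega|+\frac{CD_j}{\delta_j\pi_j}, \tag{C.1}$$
$$\Big|\sum_i\omega_i\big(\xi_{ij}X_iX_i'/\pi_j-\langle u,u'\rangle\big)\Big|\le\delta_j|\omega|+\frac{CD_j}{\delta_j\pi_j}, \tag{C.2}$$
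$$\Big|\sum_{i\in I_j}\omega_i\operatorname{sgn}(f_i^*)\frac{t_jX_i'}{\pi_jr_i}\Big|\le\begin{cases}\theta_j|\omega|+CD_j/(\theta_j\pi_j),&j<L,\\ C\big(\sqrt{mD/\pi_L}+D/\pi_L\big),&j=L,\end{cases} \tag{C.3}$$
$$\frac1{\pi_j}\sum_{i\in I_j}Z_i^2\,\mathbf 1\{Z_i>i/P\}\le C\Big(P+\frac{D_j}{\pi_j}\Big), \tag{C.4}$$
$$\sum_{i\in S}|X_i'|\le CD. \tag{C.5}$$

Proof: Let $C_2$ be a large constant, and first fix $u,u'\in\mathcal N$.

For (C.1)–(C.3), apply Lemma A.1 with $h=C_2D_j$ and with $W_i$ equal to $1$, $X_iX_i'$ and $\operatorname{sgn}(f_i^*)t_jX_i'/r_i$ respectively. The conditional means are $1$, $\langle u,u'\rangle$ and $0$, and the moment hypothesis follows from (A.2). For (C.3) with $j=L$, take instead $h=C_2D$ and $\theta=\min\{1,\sqrt{D/(\pi_Lm)}\}$.

For (C.4), we bound the larger sum with terms $(2Z_i-i/P)_+^2$. By (A.2), for $a\ge0$,
$$\mathbb Ee^{\lambda_0(2Z_i-a)_+^2}-1\le\mathbb E\big[e^{4\lambda_0Z_i^2}\mathbf 1\{Z_i>a/2\}\big]\le2e^{-\lambda_0a^2}.$$
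Since $\sum_{i\ge1}e^{-\lambda_0i^2/P^2}\le CP$, independence gives
$$\mathbb E\exp\Big(\lambda_0\sum_i\xi_{ij}(2Z_i-i/P)_+^2\Big)\le e^{C\pi_jP}.$$
Apply Markov's inequality at $P=l/\pi_j$ with failure probability $e^{-l-C_2D_j}$, for $l=1,2,\dots$. Monotonicity in $P$ then covers all $P>0$.

Each quantity bounded so far is convex in $u$ and in $u'$ separately. By (A.1), bounds that hold on $\mathcal N$ extend to $U$. The total failure probability is at most $C|\mathcal N|^2\sum_je^{-C_2D_j}$, which is at most $\varepsilon/2$ for large $C_2$.

For (C.5) with $p\ge1$, take a union bound over $\mathcal N$ and over the at most $(2em/p)^p$ signed sets of $p$ rows. The subgaussian tail of a signed sum gives the bound $C\sqrt{p\,(p\ln(2em/p)+D)}\le CD$, with failure probability at most $\varepsilon/2$. ∎

From now on we work on this event, with $x^*,v,\eta,x,\rho,u'$ as in Lemma 3.1. By (3.2), $x^*-x=\rho u$ for some $u\in U$.

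Write $v=v'+v''$, where $\|v'\|_\infty\le\sigma$ and $v''$ is $p$-sparse. Put
$$y_i'=y_i-v_i''=f_i^*+\rho r_iX_i+v_i' .$$
Since $\sigma\le\rho t_0/C_1$ and $t_j\ge2^jt_0$, for $i\in I_j$ we have
$$\sigma\le\delta_j^4\rho t_j,\qquad|y_i'-f_i^*|\le2\rho t_jZ_i=2\delta_j^4s_jZ_i. \tag{C.6}$$
The definition of $Q$ and the ordering of the rows give
$$N(s)\le Qs\quad(s\ge s_0),\qquad|f_i^*|\ge i/Q\quad(i>Qs_0). \tag{C.7}$$
Also $\rho Q\ge\delta^4q/t_0$, so the hypothesis of Lemma 3.1 gives
$$\frac{\Gamma D}{t_0}+\frac1{t_L}\sqrt{\frac{mD}{\pi_L}}\le\delta^6\rho Q. \tag{C.8}$$
Set $E_j=\delta_jQ+D_j/(\delta_j\pi_js_j)$. The definition of $\Gamma$ and (C.8) imply
$$\sum_{j\le L}E_j\le2\delta Q,\qquad\sum_{j<L}\frac{D_j}{\theta_j\pi_jt_j}\le\frac{2^8\,\Gamma D}{\delta^5t_0}\le2^8\delta\rho Q. \tag{C.9}$$

### C.2 Bounding the linearization error

**Lemma C.2.** *For every $j$ and every finite $s\ge s_j$,*
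$$\Big|\sum_{i\in I_j}\frac{\chi_s(y_i')-\chi_s(f_i^*)}{\pi_jr_i}X_i'-\rho F(s)\langle u,u'\rangle\Big|\le C\rho E_j,\qquad\Big|\frac1{\pi_j}\sum_{i\in I_j}\chi_s'(y_i')-F(s)\Big|\le CE_j .$$

Proof: The sequence $\omega_i=s\chi_s'(f_i^*)$ is a weight with $|\omega|\le Qs$. By (C.1) and (C.2), the sums
$$\pi_j^{-1}\sum_{i\in I_j}\chi_s'(f_i^*)\qquad\text{and}\qquad\pi_j^{-1}\sum_{i\in I_j}\chi_s'(f_i^*)X_iX_i'$$
are within $CE_j$ of $F(s)$ and $F(s)\langle u,u'\rangle$ respectively. It remains to show that $\pi_j^{-1}\sum_{i\in I_j}\mathcal R_i\le CE_j$, where
$$\mathcal R_i=\frac{|X_i'|}{\rho r_i}\big|\chi_s(y_i')-\chi_s(f_i^*)-\rho r_iX_i\chi_s'(f_i^*)\big|+\big|\chi_s'(y_i')-\chi_s'(f_i^*)\big| .$$
Let $P=\delta_jQs$ and split $I_j$ into three groups.

- *Rows with $Z_i>i/P$.* From $0\le\chi_s'\le1/s$ and (C.6), we get $\mathcal R_i\le5Z_i^2/s$. By (C.4), these rows contribute at most $CE_j$.

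- *Rows with $Z_i\le i/P$ and $i>2Qs$.* Here $|f_i^*|\ge i/Q$ by (C.7), while $|y_i'-f_i^*|\le2\delta_j^3i/Q\le i/(2Q)$ by (C.6). So $f_i^*$ and $y_i'$ have the same sign and both exceed $s$ in modulus. Hence $\mathcal R_i=0$.

- *Rows with $Z_i\le i/P$ and $i\le2Qs$.* Here $Z_i\le2/\delta_j$. Taylor's formula and (C.6) give
$$\mathcal R_i\le\frac{Z_i}{\rho t_j}\Big(\frac{|y_i'-f_i^*|^2}{2s^2}+\frac\sigma s\Big)+\frac{|y_i'-f_i^*|}{s^2}\le\frac{5\delta_j^4Z_i^3}s\le\frac{40\delta_j}s .$$
By (C.1), the number of these rows divided by $\pi_j$ is at most $4Qs+CD_j/(\delta_j\pi_j)$. They contribute at most $CE_j$. ∎

### C.3 Bounding the score of the corruption

**Lemma C.3.** *For every value of $s_*\ge s_0$,*
$$\Big|\sum_{j=0}^L\sum_{i\in I_j}\frac{\chi_{w_j}(f_i^*)-\chi_{w_{j+1}}(f_i^*)}{\pi_jr_i}X_i'\Big|\le C\delta\rho Q .$$

Proof: The numerator equals $\frac12\operatorname{sgn}(f_i^*)\big(\omega_i^{(j+1)}-\omega_i^{(j)}\big)$, where $\omega_i^{(j)}=(1-|f_i^*|/w_j)_+^2$ is a weight.

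Let $j<L$. If $s_*\ge s_{j+1}$, then $w_j=w_{j+1}$ and the $j$-th term vanishes. Otherwise $w_j\le w_{j+1}=s_{j+1}$, so both weights have sum at most $Qs_{j+1}$. By (C.3), the $j$-th term is then at most
$$\frac{\theta_jQs_{j+1}}{t_j}+\frac{CD_j}{\theta_j\pi_jt_j}=\delta_j\rho Q+\frac{CD_j}{\theta_j\pi_jt_j}.$$
By (C.9), these bounds add up to at most $C\delta\rho Q$.

By (C.3), the term $j=L$ is at most $Ct_L^{-1}\big(\sqrt{mD/\pi_L}+D/\pi_L\big)$. Since $1/(\pi_Lt_L)\le\Gamma/t_0$, (C.8) bounds it by $C\delta\rho Q$. ∎

### C.4 Proof of lemma 3.1

Keep the windows $w_j$ chosen by the decoder, and replace $y$ by $y'$. This changes $\hat F(s)$ by at most $p/(\pi_0s_0)\le E_0$. By (3.1), (C.5) and (C.8), it changes $\langle V,u'\rangle$ by at most $C\Gamma D/t_0\le C\delta\rho Q$.

Now (3.3a) follows from Lemma C.2 with $j=0$, together with (C.9).

For (3.3b), apply Lemma C.2 at each level $j$ with $s=w_j$ and, if $j<L$, with $s=w_{j+1}$. Combining these estimates with Lemma C.3 and (C.9) gives
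$$\Big|\langle V,u'\rangle-\rho\langle u,u'\rangle\sum_{j=0}^L\big(F(w_j)-F(w_{j+1})\big)\Big|\le C\delta\rho Q,$$
where $F(\infty)=0$. The sum telescopes to $F(w_0)=F(s_*)$, and $\rho u=x^*-x$.

For (3.3c), apply (C.2) with $j=0$, $u=u'$ and $\omega_i=\mathbf 1\{i\le q\}$, and use $D/\pi_0\le\Gamma D\le\delta^{10}q$. ∎
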